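# A SHORT PROOF OF CONVERGENCE FOR GRADIENT-LIKE SYSTEMS UNDER A WEAK ANGLE CONDITION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of a theorem of Phuong and Nhan [12]. A trajectory of a gradient-like system has finite length and converges if it satisfies the weak angle condition with energy error $M$, the Kurdyka-Łojasiewicz inequality holds with a function $\Theta$ at one of its cluster points, and $\Theta(M)$ is integrable. The proof compares the speed with a single integrable threshold. It needs neither the additivity-type hypothesis on $\Theta$ nor the strict Lyapunov property assumed in [12]. When $\Theta$ is a Łojasiewicz power function and the speed also satisfies a lower bound, the same comparison gives the convergence rates.

**Keywords:** Gradient-like systems, weak angle condition, Kurdyka-Łojasiewicz inequality.

## 1. Introduction

Let $G:\Omega\subset\mathbb R^n\to\mathbb R^n$ be continuous, and consider a global solution of

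$$u'(t)=G(u(t)),\qquad t\ge 0. \tag{1}$$

When $G=-\nabla F$ with $F$ real analytic, Łojasiewicz's gradient inequality [10] bounds the length of a trajectory near a cluster point in terms of the energy it loses, and convergence follows. The argument extends to fields $G$ whose angle with $-\nabla F$ is uniformly acute; see Lageman [8] and Merlet and Nguyen [11].

Phuong and Nhan [12] treated a weak angle condition, due to Huang [5] and Huang and Takáč [6], which contains error terms. There the relevant energy is $F(u)+M$, where $M(t)$ decreases to zero, whereas the Kurdyka-Łojasiewicz inequality concerns $F(u)$ alone. To pass from one to the other, they assume that the function $\Theta$ in that inequality satisfies $\Theta(x+y)\le C[\Theta(x)+\Psi(y)]$, with $\Psi(M)$ integrable. This controls the quotient

$$\frac{\|u'\|\,\|\nabla F(u)\|}{\|\nabla F(u)\|+\Psi(M)},$$

from which $\|u'\|$ is extracted by further estimates. The strict Lyapunov property is used in a separate case, where the energy reaches its limit in finite time.

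A similar quasi-additivity hypothesis is used for inexact optimization methods by Li, Milzarek and Qiu [9], and in the recent papers [1,4]. Josz, Lai and Li [7] avoid it for definable functions by establishing a new uniform Kurdyka-Łojasiewicz inequality.

Our purpose is to prove the theorem of [12] without the additivity hypothesis, the quotient or the separate case. We compare the speed with one integrable function. Times when the speed is below this threshold contribute a finite length by definition. At the other times the gradient is larger than $\Theta(M)$, and the classical computation applies directly to half the energy. Of $\Theta$, this step uses only monotonicity.

Several ingredients are known. The modified energy and the comparison equation for the rates are taken from [12]. Splitting the time axis into two sets is a familiar device in Łojasiewicz-Simon arguments [3,6]. Estimate (9) below is akin to the rules for separable sums of Kurdyka-Łojasiewicz functions [13]. The passage from a local length bound to convergence is standard; see Bárta [2]. Our contribution is the choice of threshold, which lets these ingredients combine without any auxiliary lemma.

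Section 2 states the hypotheses and the theorem of [12]. Section 3 proves convergence and then the rates. No result from the references is used in the proofs.

## 2. Some notations and hypotheses

Throughout, $\mathbb R^+=[0,\infty)$, $F\in C^1(\mathbb R^n,\mathbb R)$, and $u\in C^1(\mathbb R^+,\mathbb R^n)$ is a solution of (1) with values in $\Omega$. We write $B(a,\sigma)$ for the open Euclidean ball and

$$\omega[u]=\{a\in\mathbb R^n:\ u(t_k)\to a\ \text{ for some sequence } t_k\to\infty\}.$$

This set is non-empty when $u$ is bounded.

**Definition 1.** *The class $\Im$ consists of the continuous non-decreasing functions $\Theta:\mathbb R^+\to\mathbb R^+$ with*

$$\Theta(0)=0,\qquad \Theta(x)>0\ \text{ and }\ \int_0^x\frac{ds}{\Theta(s)}<\infty\quad\text{for all }x>0. \tag{2}$$

**Definition 2.** *The Kurdyka-Łojasiewicz inequality holds at $a$ with $\Theta\in\Im$ if, for some $\sigma>0$,*

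$$\Theta(|F(x)-F(a)|)\le\|\nabla F(x)\|,\qquad x\in B(a,\sigma)\cap\Omega. \tag{3}$$

*The Łojasiewicz inequality is the case $\Theta(x)=x^{1-\theta}/\gamma$, with $\gamma>0$ and $\theta\in(0,1/2]$.*

**Definition 3.** *The weak angle condition holds along $u$ if there are constants $\alpha,\beta>0$ and non-increasing functions $M,N\in C^1(\mathbb R^+,\mathbb R^+)$, both tending to zero at infinity, such that for all $t\ge0$,*

$$\langle G(u(t)),-\nabla F(u(t))\rangle\ge\alpha\|G(u(t))\|\,\|\nabla F(u(t))\|+M'(t), \tag{4a}$$

$$\beta\|\nabla F(u(t))\|\ge\|G(u(t))\|+N'(t). \tag{4b}$$

Finally, $F$ is a *strict Lyapunov function* if it is non-increasing along every solution, and a solution is constant from any time at which the derivative of $F$ along it vanishes. The main theorem of Phuong and Nhan reads as follows.

**Theorem 1** ([12, Theorem 5]).

*Suppose that $F$ is a strict Lyapunov function, that $u$ is bounded and satisfies (4a,4b), and that (3) holds at a point $a\in\omega[u]$. Suppose also that, for some $C>0$ and $\Psi:\mathbb R^+\to\mathbb R^+$,*

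$$\Theta(x+y)\le C[\Theta(x)+\Psi(y)],\qquad x,y\ge0, \tag{5}$$

$$\int_0^\infty\Psi(M(t))\,dt<\infty. \tag{6}$$

*Then $u'\in L^1(\mathbb R^+)$ and $u(t)\to a$ as $t\to\infty$.*

Taking $x=0$ in (5) gives $\Theta\le C\Psi$. Hence (5) and (6) imply

$$\int_0^\infty\Theta(M(t))\,dt<\infty. \tag{7}$$

Theorem 1 is therefore contained in Theorem 2 below.

## 3. The main results

**Theorem 2 (Convergence result).**

*Suppose that $u$ satisfies the weak angle condition (4a,4b), that (3) holds at a point $a\in\omega[u]$, and that (7) holds. Then $u'\in L^1(\mathbb R^+)$ and $u(t)\to a$ as $t\to\infty$.*

**Proof.**

Define the energy and the threshold by

$$H=F(u)-F(a)+M,\qquad b=\beta\,\Theta(M)-N'.$$

The function $b$ is non-negative, and it is integrable by (7) and $\int_0^\infty(-N')=N(0)$. Condition (4a) says that

$$-H'\ge\alpha\|u'\|\,\|\nabla F(u)\|. \tag{8}$$

So $H$ is non-increasing. Its limit is $0$ because $a\in\omega[u]$, and thus $H\ge0$.

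Let $I=\{t\ge0: u(t)\in B(a,\sigma)\}$. One of the two terms $F(u)-F(a)$ and $M$ is at least $H/2$. Since $\Theta$ is non-decreasing, (3) gives

$$\Theta(H/2)\le\max\{\|\nabla F(u)\|,\ \Theta(M)\}\qquad\text{on } I. \tag{9}$$

On the set $S=\{t\in I:\|u'(t)\|>b(t)\}$, condition (4b) gives $\|\nabla F(u)\|>\Theta(M)$. There the right side of (8) is positive, so $H'<0$, which forces $H>0$. Also, the maximum in (9) equals $\|\nabla F(u)\|$, so (8) yields

$$\|u'\|\le\frac{-H'}{\alpha\,\Theta(H/2)}\qquad\text{on } S. \tag{10}$$

On $I\setminus S$ we have $\|u'\|\le b$. The right side of (10) is non-negative on the whole interval $\{H>0\}$. Integrating it there with the substitution $s=H(t)$, and using (2), we get

$$\int_I\|u'\|\,dt\le\int_0^\infty b\,dt+\frac1\alpha\int_0^{H(0)}\frac{ds}{\Theta(s/2)}<\infty. \tag{11}$$

If $u$ did not converge to its cluster point $a$, then for some $\rho\in(0,\sigma)$ it would cross the shell $\{\rho/2\le\|x-a\|\le\rho\}$ during infinitely many disjoint time intervals. These intervals lie in $I$ and each contributes at least $\rho/2$ to the length, contradicting (11). Hence $u(t)\to a$. Then $I$ contains a half-line, and (11) gives $u'\in L^1(\mathbb R^+)$. $\square$

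The same estimates give the convergence rates of [12, Theorem 7]. As in the proof given there, $\Theta$ is now the Łojasiewicz power function.

**Theorem 3 (Convergence rates).**

*Suppose that the hypotheses of Theorem 2 hold with $\Theta(x)=x^{1-\theta}/\gamma$, where $\gamma>0$ and $\theta\in(0,1/2]$. Suppose also that*

$$\|G(u(t))\|\ge\lambda\|\nabla F(u(t))\|+K'(t),\qquad t\ge0, \tag{12}$$

*where $\lambda>0$ and $K\in C^1(\mathbb R^+,\mathbb R^+)$ is non-increasing and tends to zero. Put*

$$p=\frac{1-\theta}{\theta},\qquad \kappa=\frac\lambda\gamma\Big(\frac{\theta}{2\gamma}\Big)^p,\qquad r=\alpha\big[(\lambda+\beta)\Theta(M)-N'-K'\big],$$

*and let $v$ be any non-negative solution on $\mathbb R^+$ of $v'+\kappa\alpha v^p=r$. Then there is $c>0$ such that*

$$\|u(t)-a\|\le\frac{v(t)}\alpha+c\,w(t)+\beta\int_t^\infty\Theta(M(s))\,ds+N(t),\qquad t>0, \tag{13}$$

*where*

$$w(t)=\begin{cases}e^{-\kappa\alpha t}&\text{if }\theta=1/2,\\ t^{-\theta/(1-2\theta)}&\text{if }0<\theta<1/2.\end{cases}$$

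**Remark.**

Such a function $v$ exists, and the right side of (13) tends to zero. Indeed, $r$ is continuous, non-negative and integrable. The solution of $v'=r-\kappa\alpha\max\{v,0\}^p$ with $v(0)=0$ therefore stays between $0$ and $\int_0^\infty r$, and is global. For any non-negative solution, the non-negative function $v(t)+\int_t^\infty r$ has derivative $-\kappa\alpha v^p$. Thus $v$ has a limit and $v^p$ is integrable, so $v\to0$.

Under (5) we have $\Theta\le C\Psi$, so (13) gives the estimate stated in [12, Theorem 7], where the letter $c$ stands for several unspecified constants. Our value of $\kappa$ is $2^{-p}$ times the one that appears in the proof there.

**Proof.**

We keep the notation of the previous proof, choose $T$ with $[T,\infty)\subset I$, and set

$$E=\int_0^{H}\frac{ds}{\Theta(s/2)}=\frac{2\gamma}\theta\Big(\frac H2\Big)^\theta .$$

Integrating as in (11), but starting from $t\ge T$, gives

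$$\|u(t)-a\|\le\int_t^\infty\|u'\|\,ds\le\frac{E(t)}\alpha+\beta\int_t^\infty\Theta(M)\,ds+N(t). \tag{14}$$

It remains to bound $E$. At any time $t\ge T$ with $E(t)>0$, we have $\|u'\|\le b-E'/\alpha$. This follows from (10) on $S$, and from $E'\le0$ elsewhere. By (9) and (12),

$$\kappa E^p=\lambda\Theta(H/2)\le\|u'\|-K'+\lambda\Theta(M)\le\frac{r-E'}{\alpha}.$$

Put $h=E-v$. At any time $t\ge T$ with $h(t)>0$, we have $E>v\ge0$. Since $p\ge1$, it follows that

$$h'\le-\kappa\alpha(E^p-v^p)\le-\kappa\alpha h^p.$$

Suppose that $h(t)>0$ for some $t>T$. Then $h>0$ on all of $[T,t]$, because $h$ decreases wherever it is positive. Integrating $h'/h^p\le-\kappa\alpha$ over this interval gives

$$h(t)\le\begin{cases}E(T)\,e^{-\kappa\alpha(t-T)}&\text{if }p=1,\\ \big[\kappa\alpha(p-1)(t-T)\big]^{-1/(p-1)}&\text{if }p>1.\end{cases}$$

These bounds also hold when $h(t)\le0$. Here $p=1$ means $\theta=1/2$, and otherwise $1/(p-1)=\theta/(1-2\theta)$. Hence $E-v$ is at most a constant multiple of $w$ on $[T+1,\infty)$, and (14) gives (13) there. On $(0,T+1]$, the function $\|u-a\|$ is bounded and $w$ is bounded away from zero, so (13) holds after increasing $c$. $\square$
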